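# PriceMix: Finding a Near-Optimal Mixture of Fixed Client Preconditioners in Õ(√κ) Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted mixture of client preconditioners can be far better than any single one, and far better than their average. We study the cost of not knowing the weights. Suppose $N$ clients hold fixed positive-semidefinite preconditioners, which need not commute and are never transmitted. Suppose the client objectives are convex quadratics on $\mathbb R^d$, and some nonnegative mixture gives their average a condition number at most a known $\kappa$.

With full participation, exact arithmetic and messages of $O(d)$ numbers, we give two randomized protocols. The first, `PriceMix`, minimizes the objective in $\tilde O(\sqrt\kappa)$ rounds. It also covers strongly convex objectives with a quadratic majorant. The second returns fixed weights whose condition number is within $1+\varepsilon$ of optimal, in $\tilde O(\sqrt\kappa)\,\mathrm{poly}(1/\varepsilon)$ rounds. Both bounds are polylogarithmic in $N$ and $d$, and neither restricts heterogeneity.

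The second result is a case of a general theorem: mixed packing–covering semidefinite programs of width $\kappa$ can be solved to relative error $\varepsilon$ in $\tilde O(\sqrt\kappa)\,\mathrm{poly}(1/\varepsilon)$ matrix–vector passes. For isotropic matrix-dictionary recovery, this improves the $\kappa^{3/2}$ dependence of Jambulapati et al. to the square root that they left open.

## 1 Introduction

Clients that train on different data learn different curvature information. Liu's `FedMIX-P` [1] combines it by interpolating, with weight $\lambda$, between an averaged preconditioner and each local one. Its experiments favor $\lambda\approx1/2$. Its convergence bound, however, is smallest at $\lambda=0$, because local preconditioners enter only as a source of bias. That theory does not say how much mixing can gain, or how to find weights that realize the gain.

To measure the gain, let each client apply its preconditioner $P_i$ to a common vector, such as the global gradient. Weighting the replies applies
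$$P(w)=\sum_{i=1}^N w_iP_i,\qquad w\ge0,$$
and the aggregation bias identified in [1] does not arise. For a global Hessian $A\succ0$, the natural benchmark is
$$\kappa_\star=\min_{w\ge0}\ \operatorname{cond}\big(A^{1/2}P(w)A^{1/2}\big).\tag{1}$$

The weights matter. Take $A=I_2$, $P_1=\operatorname{diag}(1,0)$ and $P_2=\dots=P_N=\operatorname{diag}(0,1)$. Every $P_i$ is singular and the average has condition number $N-1$, yet $\kappa_\star=1$.

Given the optimal weights, an accelerated method needs about $\sqrt{\kappa_\star}$ rounds. Finding them means solving a semidefinite program in $N$ variables whose data are spread over the clients. We show that this adds only polylogarithmic factors.

We make three contributions. All assume fixed positive-semidefinite matrices, exact arithmetic and a known upper bound $\kappa$. The federated ones also assume full participation.

- **Acceleration against the best mixture.** On convex quadratics, and on strongly convex objectives with a quadratic majorant, `PriceMix` matches the accelerated rate of the best admissible mixture up to polylogarithmic factors (Theorem 5.3).
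- **Recovery of the weights at the same rate.** A $(1+\varepsilon)$-optimal solution of (1) takes $\tilde O(\sqrt\kappa)\,\mathrm{poly}(1/\varepsilon)$ rounds (Corollary 5.6).
- **A square-root bound for positive semidefinite programs.** The same bound holds for arbitrary non-commuting packing and covering constraints, with $\kappa$ an upper bound on the width (Theorem 5.5).

## 2 Related Work

**Preconditioning in federated learning.** `FedMIX-P` [1] and FedPAC [2] upload and average preconditioner states. DANE [3] and GIANT [4] apply local curvature to the global gradient and average with equal weights. Their fast rates rely on similar client Hessians.

**Competing with the best preconditioner.** Multipreconditioned conjugate gradients [5] combines $N$ preconditioners, but uses $N$ products with $A$ per iteration. Multidimensional backtracking [6] matches the unaccelerated rate of the best diagonal preconditioner up to a factor $\sqrt{2d}$. Online scaling [7] learns a preconditioner by regret minimization. Even with a single known preconditioner, randomized first-order methods need $\Omega(\sqrt\kappa\log(1/\varepsilon))$ gradients [8].

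**Dictionary recovery and positive semidefinite programs.** The closest work is by Jambulapati, Li, Musco, Shiragur, Sidford and Tian [9]. Their Theorem 6 solves (1) for $A=I$, up to $1+\varepsilon$, in $\tilde O(\kappa_\star^{3/2})\,\mathrm{poly}(1/\varepsilon)$ passes over the dictionary. They ask for a square-root dependence in their applications, and obtain it conditionally on a conjectured width-independent solver.

Width-independent solvers exist for pure packing [10, 11]. The one announced for mixed programs was found to contain an error [12]. We obtain the square root without such a solver.

**Borrowed tools.** Our outer iteration is linear coupling [13]. The prices resemble the variance terms of parameter-free online learning [14]. Lemma A.2 is a short Blahut–Arimoto-style variant of the packing results in [10, 11]. Lemma A.3 is an elementary form of the idea behind Figiel's smooth renorming of Banach lattices [15].

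## 3 A Unified Formulation

### 3.1 Problem Setup

The objective is $f=\frac1N\sum_if_i$ on $\mathbb R^d$. Client $i$ holds $f_i$, a nonzero preconditioner $P_i\succeq0$, and a curvature matrix $A_i\succeq0$. We assume $A=\frac1N\sum_iA_i\succ0$.

For quadratics, $A_i=\nabla^2f_i$. For a generalized linear model, $A_i$ can be a multiple of the local Gram matrix plus the ridge term. A preconditioner held by the server counts as one more $P_i$.

In one **round**, the server broadcasts $O(d)$ real numbers and each client returns $O(d)$ real numbers.

### 3.2 Packing Constraints and Passes

For $d\times d$ positive-semidefinite matrices $M_i\ne0$ and $C_i$, write
$$M(w)=\sum_iw_iM_i,\qquad C(w)=\sum_iw_iC_i,\qquad \mathcal W=\{w\ge0:M(w)\preceq I\}.$$
A **pass** is one of the following operations:

1. Draw a standard Gaussian vector.
2. Multiply a vector by $M(w)$ or $C(w)$.
3. Evaluate all $N$ forms $x^\top M_ix$, or all $N$ forms $x^\top C_ix$.

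Apart from passes, our algorithms use only scalar arithmetic and linear combinations of vectors.

Preconditioning is the case $M_i=C_i=A^{1/2}P_iA^{1/2}$. Each pass then takes $O(1)$ rounds if we store a vector $x$ as $g=A^{1/2}x$:

1. A standard Gaussian is stored as $N^{-1/2}\sum_iA_i^{1/2}\zeta_i$, where client $i$ draws $\zeta_i\sim\mathcal N(0,I)$.
2. The product $M(w)x$ is stored as $AP(w)g$.
3. The form $x^\top M_ix$ equals $g^\top P_ig$.

No matrix is transmitted, and $A^{\pm1/2}$ is never formed.

## 4 Federated Mixing by Prices

**Weights that depend on the vector.** For a given gradient $g$, maximizing $g^\top P(w)g$ over $\mathcal W$ is a pure packing problem. A constant-factor solution is cheap and gives a good descent step. Recomputing such rough weights for the momentum vector would introduce a new error at every iteration.

**Prices.** We instead keep a price $V_i>0$ for each client. For the accumulated gradient $X$, the weights are given by the exact formula
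$$w_i=\big(\alpha\,X^\top P_iX/V_i\big)^p,\qquad \alpha=1-1/p,\tag{2}$$
where $p$ is logarithmic. When these weights violate the packing constraint, a routine `Repair` raises selected prices. It uses only factor-two estimates, yet it never increases the potential in our analysis. Estimation errors therefore do not accumulate.

**Algorithm 1: one epoch of `PriceMix`.** Appendix A specifies the initial rescaling of the $P_i$, the parameters $p,\eta,\nu,\Lambda,T$, and both subroutines. Put $s_t=\eta t$ and $S_t=s_1+\dots+s_t$. Start from $y=x^0$, $X=0$, $w=0$ and $V_i=\nu$. For $t=1,\dots,T$:

1. Set $z=x^0+\sum_iw_i^\alpha P_iX$, $\;x=(S_{t-1}y+s_tz)/S_t$ and $g=\nabla f(x)$.
2. Find $u\in\mathcal W$ that maximizes $g^\top P(u)g$ within a factor two. Set $y=x-P(u)g$.
3. Update $X\leftarrow X-s_tg$ and $V_i\leftarrow V_i+15p\,s_t^2\,g^\top P_ig$.
4. Run `Repair`, after which the weights (2) lie in $\Lambda\mathcal W$.

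The epoch returns $y$.

**From moving weights to fixed weights.** Weights fitted to a few random vectors need not work in other directions. Appendix B replaces $\mathcal W$ by a slightly curved set, on which fitted weights must be close to the ideal ones in a weighted $\ell_1$ sense. It then commits half of the remaining weight budget and solves again for the other half, so that later stages correct earlier omissions.

## 5 Theoretical Analysis

**Assumption 5.1 (Protocol).** The matrices $P_i$ and $A_i$ are fixed. All clients participate in every round. Gradients and real arithmetic are exact.

**Assumption 5.2 (Quadratic majorant and a good mixture).** The function $f$ is twice continuously differentiable. For a known $\kappa$ and an unknown $w^\star\ge0$ with $P(w^\star)\succ0$,
$$\kappa^{-1}P(w^\star)^{-1}\preceq\nabla^2f(x)\preceq A\preceq P(w^\star)^{-1}\quad\text{for all }x.$$

For a quadratic with Hessian $A$, this says exactly that $\kappa\ge\kappa_\star$.

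**Notation.** Throughout, $\varepsilon,\delta\in(0,1/2)$, and $\tilde O$ hides a fixed polynomial in $\log(Nd\kappa/(\varepsilon\delta))$.

**Theorem 5.3 (Convergence of `PriceMix`).** *Under Assumptions 5.1 and 5.2, run Algorithm 1 for $\lceil\log_2(1/\varepsilon)\rceil$ epochs, starting each from the previous output. With probability at least $1-\delta$, the final point satisfies*
$$f(\hat x)-\min f\le\varepsilon\,\big(f(x^0)-\min f\big).$$
*The run takes $\tilde O(\sqrt\kappa)$ rounds and $O\big(\sqrt\kappa\log(3Nd\kappa)\log(1/\varepsilon)\big)$ evaluations of $\nabla f$.*

**Corollary 5.4 (No majorant supplied).** *Suppose Assumption 5.1 holds, each $f_i$ is convex and $C^2$, and client $i$ knows $\nabla^2f_i(x^0)$. Suppose that, for a known $\kappa$, some mixture $P\succ0$ satisfies $\kappa^{-1}P^{-1}\preceq\nabla^2f\preceq P^{-1}$ everywhere. Then the accuracy guarantee of Theorem 5.3 is attained in $\tilde O(\kappa)$ rounds.*

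**Theorem 5.5 (Mixed packing and covering).** *Suppose $C(w)\preceq I$ for all $w\in\mathcal W$, and*
$$\lambda_\star:=\max_{w\in\mathcal W}\lambda_{\min}(C(w))\ge1/\kappa$$
*for a known $\kappa$. In exact arithmetic, a randomized algorithm using*
$$\boxed{\ \tilde O(\sqrt\kappa)\cdot\mathrm{poly}(1/\varepsilon)\ \text{ passes}\ }$$
*returns, with probability at least $1-\delta$, a vector $w\in\mathcal W$ with $\lambda_{\min}(C(w))\ge(1-\varepsilon)\lambda_\star$. It performs $\tilde O(N+d)$ further arithmetic operations per pass.*

Here $\kappa$ bounds the **width**, by which we mean $\max_{w\in\mathcal W}\lambda_{\max}(C(w))/\lambda_\star$.

**Corollary 5.6 (Near-optimal fixed mixture).** *Under Assumption 5.1, given $\kappa\ge\kappa_\star$, weights with*
$$\operatorname{cond}\big(A^{1/2}P(w)A^{1/2}\big)\le(1+\varepsilon)\kappa_\star$$
*can be found with probability at least $1-\delta$ in $\tilde O(\sqrt\kappa)\,\mathrm{poly}(1/\varepsilon)$ rounds.*

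**Interpretation: comparison with dictionary recovery.** On one machine with $A=I$, Corollary 5.6 solves the problem of [9, Theorem 6] with exponent $1/2$ in place of $3/2$.

For example, let $a_1,\dots,a_N$ be the nonzero rows of a full-column-rank data matrix, and take $P_i=a_ia_i^\top$. A pass costs $O(\mathrm{nnz})$, where $\mathrm{nnz}$ counts nonzero entries. A near-optimal row reweighting, called inner scaling in [9], therefore takes time $\tilde O(\mathrm{nnz}\sqrt\kappa)\,\mathrm{poly}(1/\varepsilon)$. Taking $P_i=e_ie_i^\top$ gives the same bound for diagonal scaling of $A$, provided a factor of $A$ with $\mathrm{nnz}$ entries is given.

**Scope of the results.** We do not treat local model steps, stochastic gradients, nonconvex losses or preconditioners that change during a run. The polylogarithmic factors are large, and we report no experiments. Theorem 5.5 is not width-independent, so it does not settle the question in [12].

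## 6 Conclusion

For fixed positive-semidefinite preconditioners on convex quadratic problems, the best mixture can be both matched and approximately recovered at nearly the cost of using it. The clients need not be similar, and they exchange only vectors and scalars. Whether the price mechanism tolerates mini-batch noise and partial participation remains open.

## A Convergence of PriceMix

**Standard facts.** We use two published results.

- *Lieb–Thirring inequality* [16]. For $K,Y\succeq0$ and an integer $q\ge1$, $\operatorname{tr}(K^{1/2}YK^{1/2})^q\le\operatorname{tr}(K^qY^q)$.
- *Gaussian trace estimation* [17]. Let $K\succeq0$ and $\xi\in(0,1)$, and let $Z$ have $k$ independent $\mathcal N(0,I/k)$ columns. Then $\operatorname{tr}(Z^\top KZ)\in(1\pm\xi)\operatorname{tr}K$, except with probability at most $2e^{-k\xi^2/8}$.

Every estimate below uses Gaussians drawn after the matrices concerned are fixed. A union bound makes all estimates correct with probability $1-\delta$, at a logarithmic cost in $k$. We argue on that event, and stop any run that exceeds the stated pass count.

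**Normalization.** Estimate each $\operatorname{tr}M_i$ within $1\pm\frac12$, and rescale each pair $(M_i,C_i)$ so that $d\le\operatorname{tr}M_i\le3d$. Put $D=3dN$ and $\Psi(c)=\max_{w\in\mathcal W}\langle c,w\rangle$ for $c\ge0$. Then $\|M_i\|_{\rm op}\ge1$, and
$$\mathbf 1/D\in\mathcal W\subseteq[0,1]^N,\qquad \|c\|_1/D\le\Psi(c)\le\|c\|_1.\tag{3}$$
The set $\mathcal W$ is convex and closed under decreasing coordinates. The function $\Psi$ is monotone and subadditive. Powers of vectors are entrywise.

### A.1 Packing

For odd $q\ge3$, let
$$h_i=\operatorname{tr}\big(M_iM(w)^{q-1}\big),\qquad\Theta(w)=\operatorname{tr}M(w)^q=\langle w,h\rangle.$$
For $\xi\le1$, applying $M(w)^{(q-1)/2}$ to Gaussians gives estimates $h\le\hat h\le(1+\xi)h$ in $\tilde O(q/\xi^2)$ passes. Hölder's inequality gives
$$\Psi(h)\le\operatorname{tr}M(w)^{q-1}\le d^{1/q}\,\Theta(w)^{1-1/q}.\tag{4}$$

**Lemma A.1 (Separable majorant).** *If $w_i'=r_iw_i$ with $r_i\ge0$, then $\Theta(w')\le\sum_ir_i^qw_ih_i$.*

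*Proof.* Let $J=[\sqrt{w_1}M_1^{1/2},\dots,\sqrt{w_N}M_N^{1/2}]$ and $K=\bigoplus_ir_iI$. Then $JJ^\top=M(w)$ and $JKJ^\top=M(w')$. By Lieb–Thirring,
$$\Theta(w')=\operatorname{tr}(K^{1/2}J^\top JK^{1/2})^q\le\operatorname{tr}\big(K^qJ^\top M(w)^{q-1}J\big)=\sum_ir_i^qw_ih_i.\qquad\square$$

**Lemma A.2 (Approximate packing).** *Given $c\ge0$, $\alpha\in[\frac12,1]$ and $\xi\in(0,\frac12]$, one can find $w\in\mathcal W$ with*
$$\langle c,w^\alpha\rangle\ge(1-\xi)\max_{u\in\mathcal W}\langle c,u^\alpha\rangle$$
*in $\tilde O(1)\,\mathrm{poly}(1/\xi)$ passes.*

*Proof.* We may assume $c\ne0$. Give weight zero to indices with $c_i=0$, and start the others at $1/D$. Take an odd $q\ge\max\{3,3\xi^{-1}\log d\}$ and estimates $h\le\hat h\le(1+\xi/3)h$. Iterate
$$b_i=\frac{c_iw_i^\alpha}{\langle c,w^\alpha\rangle},\qquad w_i^+=w_i\Big(\frac{b_i}{w_i\hat h_i}\Big)^{1/q}.$$
Initially $\Theta\le1$, and Lemma A.1 gives $\Theta(w^+)\le\sum_ib_i=1$. All iterates therefore lie in $\mathcal W$.

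Let $u$ be a maximizer. Define
$$\pi_i=\frac{c_iu_i^\alpha}{\langle c,u^\alpha\rangle},\qquad r=\frac{\langle c,w^\alpha\rangle}{\langle c,u^\alpha\rangle}\le1,\qquad \Phi(w)=\sum_{\pi_i>0}\pi_i\log\frac{u_i}{w_i}.$$
Jensen's inequality gives $-\alpha\Phi(w)\le\log r$, so $\Phi\ge0$. Initially $\Phi\le\log D$.

When $\pi_i>0$ we have $b_i=\pi_i(w_i/u_i)^\alpha/r$. Hence
$$q\big(\Phi(w^+)-\Phi(w)\big)=\sum_{\pi_i>0}\pi_i\log\frac{u_i\hat h_i}{\pi_i}-(1-\alpha)\Phi(w)+\log r\le\log\langle u,\hat h\rangle+\log r.$$
By (4), $\log\langle u,\hat h\rangle\le2\xi/3$. Summing over $\lceil3q\xi^{-1}\log D\rceil$ iterations shows that the best iterate has $\log r\ge-\xi$. $\square$

### A.2 A two-point inequality

**Lemma A.3.** *Let $p\ge2$ and $\alpha=1-1/p$. Write $a,b\ge0$ as $a=m(1+t)$ and $b=m(1-t)$, with $|t|\le1$. Then*
$$a^\alpha+b^\alpha\le2m^\alpha\Big(1-\frac{t^2}{4p}\Big),\qquad|a^\alpha-b^\alpha|\le2m^\alpha|t|.\tag{5}$$
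*For any seminorm induced by a positive-semidefinite form,*
$$a^\alpha\|x+u\|^2+b^\alpha\|x-u\|^2\le2m^\alpha\|x\|^2+10p\,m^\alpha\|u\|^2.\tag{6}$$

*Proof.* In the binomial series of $(1+t)^\alpha$, the nonconstant even coefficients are negative, and the first is $-\alpha(1-\alpha)/2\le-1/(4p)$. The odd coefficients are positive and sum to $2^{\alpha-1}\le1$. This proves (5).

For (6), expand the squares, apply (5), and use $2|t|\|x\|\|u\|\le\frac{t^2}{4p}\|x\|^2+4p\|u\|^2$. $\square$

Considering the cases $a\ge\sigma$ and $a<\sigma$ also gives
$$a^\alpha\le\sigma^{-1/p}(a+\sigma)\qquad(a\ge0,\ \sigma>0).\tag{7}$$

### A.3 The price potential

Appendix B needs Algorithm 1 in a slightly more general form. The variables are now $d\times k$ matrices with the Frobenius inner product, and $c_i(X)=\langle X,C_iX\rangle$.

Let $B\succeq0$ be a matrix that can be applied in $O(1)$ passes, and put $H(w)=B+C(w)$. Assume that, for some $w^\star\in\mathcal W$,
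$$H(w)\preceq I\ \text{ on }\mathcal W,\qquad H(w^\star)\succeq I/\kappa,\qquad C(w^\star)\succeq I/\kappa^2.\tag{8}$$
Define a norm by
$$\|X\|_{\mathcal W}^2=\max_{w\in\mathcal W}\langle X,H(w)X\rangle=\langle X,BX\rangle+\Psi(c(X)),$$
and let $\|\cdot\|_*$ be its dual. By (8) and Cauchy–Schwarz,
$$\|X\|^2\le\|X\|_*^2\le\kappa\|X\|^2,\qquad\|H(v)X\|_*\le s\|X\|_{\mathcal W}\quad(v\in s\mathcal W,\ s\ge1).\tag{9}$$

The parameters are
$$p=\lceil\log D\rceil+1,\qquad\alpha=1-1/p,\qquad L=\lceil c_0\log(D\kappa)\rceil,\qquad\Lambda=128L,$$
$$\eta=\frac1{120p(\Lambda+3)},\qquad\Gamma=4\max\{1+2\eta^{-1/2},\,3(\Lambda+1)\}^2=O(L^2).$$
The absolute constant $c_0$ is large enough that $2^L\ge32\,\Gamma ND^2\kappa^5$. By (7), $a^\alpha\le3(a+1/D)$ for all $a\ge0$.

For scalars $c\ge0$ and $V>0$, let $\phi(c,V)=\max_{a\ge0}(ca^\alpha-Va)\ge0$. The maximizer is $(\alpha c/V)^p$. Set
$$w_i(X,V)=\Big(\frac{\alpha c_i(X)}{V_i}\Big)^p,\qquad\Omega(X,V)=\langle X,BX\rangle+\sum_i\phi(c_i(X),V_i)+\Psi(V).$$
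The algorithm never evaluates $\Omega$. For any $u\in\mathcal W$ we may take $a=u_i$ in each maximum. Since $u^\alpha\ge u$, this gives
$$\Omega(X,V)\ge\max\{\|X\|_{\mathcal W}^2,\ \Psi(V)\}.\tag{10}$$

**Lemma A.4 (Moving the momentum).** *Suppose $w=w(X,V)\in\Lambda\mathcal W$, and let $V^+=V+15p\,c(U)$. Then every entry of $w'=w(X+U,V^+)$ is at most $2^p\Lambda$, and*
$$\Omega(X+U,V^+)\le\Omega(X,V)+2\langle H(w^\alpha)X,U\rangle+\frac1{8\eta}\|U\|_{\mathcal W}^2.$$

*Proof.* From $c_i(X+U)\le2c_i(X)+2c_i(U)$ we get $w_i'\le\max\{2^pw_i,1\}\le2^p\Lambda$.

Let $m_i=(w_i+w_i')/2$ and $\phi_i=\phi(c_i(X),V_i)$. By (6) and the definition of $\phi$,
$$\big[(w_i')^\alpha c_i(X+U)-V_iw_i'\big]+\big[w_i^\alpha c_i(X-U)-V_iw_i\big]\le2\phi_i+10p\,m_i^\alpha c_i(U).$$
The first bracket equals $\phi(c_i(X+U),V_i^+)+15p\,w_i'c_i(U)$. The second is at least $\phi_i-2w_i^\alpha\langle X,C_iU\rangle$. Also $10p\,m_i^\alpha\le15p(w_i+w_i')+30p/D$. The terms in $w_i'$ cancel, leaving
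$$\phi(c_i(X+U),V_i^+)\le\phi_i+2w_i^\alpha\langle X,C_iU\rangle+(15p\,w_i+30p/D)\,c_i(U).$$

The last terms sum to at most $15p(\Lambda+2)\Psi(c(U))$. Add $\Psi(V^+)\le\Psi(V)+15p\,\Psi(c(U))$ and expand the quadratic term in $B$. The claim follows because $15p(\Lambda+3)=1/(8\eta)$. $\square$

**The routine `Repair`.** Fix the least odd $q\ge\max\{3,\log_2d\}$, and repeat:

1. For $w=w(X,V)$, compute $h\le\hat h\le2h$ and $\hat\Theta=\langle w,\hat h\rangle$. Stop if $\hat\Theta\le\Lambda^q$.
2. Among the sets $I_j=\{i:2^j\le\hat h_i/V_i<2^{j+1}\}$, $j\in\mathbb Z$, choose one that maximizes $\sum_{i\in I_j}w_i\hat h_i$.
3. Multiply the prices in that set by $2^{1/p}$. This halves their weights.

**Lemma A.5 (Repair does not increase the potential).** *Suppose every entry of $w(X,V)$ is at most $2^p\Lambda$, and $\Omega(X,V)\le2^L\min_iV_i$. Then `Repair` stops after $\tilde O(1)$ passes with $w\in\Lambda\mathcal W$, and no iteration increases $\Omega$.*

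*Proof.* At termination $\Theta\le\hat\Theta\le\Lambda^q$, so $w\in\Lambda\mathcal W$. Consider an iteration that does not terminate and at whose start the hypotheses hold. Then $\Theta>\Lambda^q/2$, so $\Theta^{1/q}\ge64L$.

*The chosen set is heavy.* The indices with $w_i\hat h_i\ge\hat\Theta/(2N)$ carry at least half of $\hat\Theta$. We have $w_i\le\|M(w)\|_{\rm op}\le\Theta^{1/q}$. With (3) and (4), these indices therefore satisfy
$$\Theta^{1-1/q}/(2N)\le\hat h_i\le4D\,\Theta^{1-1/q}.$$
By (3) and (10), $\max_iV_i\le D\Omega\le D2^L\min_iV_i$. Their ratios $\hat h_i/V_i$ thus differ by a factor at most $8ND^22^L\le2^{2L-2}$, so they meet at most $2L$ of the sets. The chosen set satisfies
$$\sum_{i\in I_j}w_i\hat h_i\ge\frac{\Theta}{4L}.\tag{11}$$

*The potential does not increase.* Put $\gamma=2^{1/p}-1$. Substituting the new weight $w_i/2$ into the old maximum shows that $\phi_i$ falls by at least $\gamma V_iw_i/2$ for $i\in I_j$. By (11) and $V_i>2^{-j-1}\hat h_i$, the total decrease is at least
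$$\gamma2^{-j}\,\Theta/(16L).$$
The price increments are at most $\gamma2^{-j}\hat h$ entrywise. By (4), $\Psi(V)$ rises by at most
$$4\gamma2^{-j}\,\Theta^{1-1/q}.$$
Since $\Theta^{1/q}\ge64L$, the decrease is at least the increase. Both hypotheses therefore persist.

*Termination.* Lemma A.1 and (11) give
$$\Theta(w^+)\le\Theta-\tfrac12\sum_{i\in I_j}w_ih_i\le\Big(1-\frac1{16L}\Big)\Theta.$$
Initially $\Theta\le(2^p\Lambda D)^q$, so there are $O(Lq\log D)$ iterations. $\square$

### A.4 The accelerated iteration

Let $f$ be $1$-smooth and $\kappa^{-1}$-strongly convex in the Frobenius norm, with minimizer $x^\star$. If $\nabla f(0)=0$, all outputs are zero. Otherwise put
$$G_0=\|c(\nabla f(0))\|_1,\qquad\nu=6\kappa^52^{-L}G_0,\qquad T=\big\lceil\sqrt{24\kappa/\eta}\,\big\rceil.$$
Then $S_T\ge12\kappa$. Start from $y_0=X_0=0$, zero weights and prices $\nu\mathbf 1$. Algorithm 1 reads
$$z_t=H(w_{t-1}^\alpha)X_{t-1},\qquad x_t=\frac{S_{t-1}y_{t-1}+s_tz_t}{S_t},\qquad g_t=\nabla f(x_t),$$
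$$y_t=x_t-H(u_t)g_t,\qquad X_t=X_{t-1}-s_tg_t.$$
Here $u_t$ comes from Lemma A.2, applied to $c(g_t)$ with exponent $1$ and $\xi=1/2$. The prices are updated as in Lemma A.4 and then repaired, and $w_t$ is the resulting weight vector.

**Proposition A.6 (Primal and dual guarantees).** *Assume (8), and let $\varrho=\|x^\star\|_*$. The iteration uses $\tilde O(k\sqrt\kappa)$ passes and satisfies*
$$f(y_T)-f(x^\star)\le\varrho^2/(4\kappa).\tag{12}$$
*If $f(x)=\frac12\|x-R\|^2$, then $U=\frac12X_T+\frac12\sum_{t=1}^T\frac{s_t}{S_T}X_{t-1}$ satisfies*
$$\langle U,R\rangle\ge\tfrac14\max\big\{\|U\|_{\mathcal W}^2,\ \|R\|_*^2/\Gamma\big\}.\tag{13}$$

*Proof.* We have $\|x^\star\|/\kappa\le\|\nabla f(0)\|\le\|x^\star\|$. With (3), (8) and (9), this gives $G_0/D\le\varrho^2\le\kappa^5G_0$. Writing $\Omega_t$ for the potential after step $t$, we obtain
$$\Omega_0\le N\nu\le\varrho^2/(2\Gamma),\qquad6\varrho^2\le2^L\nu.\tag{14}$$

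*Energy inequality.* We argue by induction, assuming $w_{t-1}\in\Lambda\mathcal W$. Since $H(u_t)\preceq I$,
$$f(y_t)\le f(x_t)-\tfrac12\langle g_t,H(u_t)g_t\rangle\le f(x_t)-\tfrac14\|g_t\|_{\mathcal W}^2.$$
Let $\Delta_t=f(y_t)-f(x^\star)$. Convexity and the definition of $x_t$ give
$$S_t\Delta_t-S_{t-1}\Delta_{t-1}\le s_t\langle g_t,z_t-x^\star\rangle-\tfrac14S_t\|g_t\|_{\mathcal W}^2.$$
By Lemma A.4 and $s_t^2\le2\eta S_t$, the potential just before the repair is at most
$$\Omega_{t-1}-2s_t\langle g_t,z_t\rangle+\tfrac14S_t\|g_t\|_{\mathcal W}^2.$$
Add twice the previous inequality and telescope:
$$2S_t\Delta_t+\Omega_t+\tfrac14\sum_{j\le t}S_j\|g_j\|_{\mathcal W}^2\le E_t:=\Omega_0+2\langle X_t,x^\star\rangle.\tag{15}$$

So far, (15) holds with $\Omega_t$ evaluated before the repair. By (10) it implies $\|X_t\|_{\mathcal W}^2\le E_t$. Hence $E_t\le\varrho^2+2\varrho\sqrt{E_t}$, and so $E_t\le6\varrho^2$.

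Prices never fall below $\nu$, so (14) shows that Lemma A.5 applies. Thus $w_t\in\Lambda\mathcal W$, and (15) also holds after the repair. This completes the induction. Since $2S_T\Delta_T\le6\varrho^2$, we get (12).

*Dual guarantee.* Now $x^\star=R$. Unrolling the recursion gives
$$S_Ty_T=\sum_ts_tz_t-\sum_tS_tH(u_t)g_t.$$
We have $w_{t-1}^\alpha\in3(\Lambda+1)\mathcal W$. From (9), (15) and Cauchy–Schwarz,
$$\|z_t\|_*\le3(\Lambda+1)\sqrt{E_{t-1}},\qquad\|R-y_T\|_*^2\le2\kappa\Delta_T\le E_T,$$
$$\frac1{S_T}\sum_tS_t\|H(u_t)g_t\|_*\le\sqrt{4TE_T/S_T}\le2\sqrt{E_T/\eta}.$$

Let $\bar E=\frac12E_T+\frac12\sum_t\frac{s_t}{S_T}E_{t-1}=\Omega_0+2\langle U,R\rangle$. The triangle inequality and concavity of the square root give $\varrho^2\le\Gamma\bar E$. Convexity gives $\|U\|_{\mathcal W}^2\le\bar E$.

By (14), $\Omega_0\le\bar E/2$, so $\langle U,R\rangle\ge\bar E/4$. This proves (13). $\square$

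**Proof of Theorem 5.3.** Take $B=0$, $M_i=C_i=A^{1/2}P_iA^{1/2}$ and $\tilde f(x)=f(x^0+A^{-1/2}x)$. Assumption 5.2 gives $w^\star\in\mathcal W$ and
$$\kappa^{-1}I\preceq\kappa^{-1}M(w^\star)^{-1}\preceq\nabla^2\tilde f\preceq I.$$
Thus (8) holds. Moreover,
$$\varrho^2\le\langle x^\star,M(w^\star)^{-1}x^\star\rangle\le2\kappa\big(\tilde f(0)-\min\tilde f\big).$$
By (12), each epoch halves the objective gap, using $O(\sqrt\kappa\,L)$ gradients.

In the original coordinates this iteration is exactly Algorithm 1. Section 3.2 implements each pass in $O(1)$ rounds. $\square$

**Proof of Corollary 5.4.** Take $A_i=\kappa\nabla^2f_i(x^0)$. Then $\nabla^2f\preceq P^{-1}\preceq A\preceq\kappa P^{-1}$. Assumption 5.2 therefore holds for the mixture $P/\kappa$ with parameter $\kappa^2$. $\square$

## B Recovery of Fixed Weights

Assume the hypotheses of Theorem 5.5. We take $\varepsilon\le1/20$ and prove relative error $10\varepsilon$, which suffices after rescaling $\varepsilon$. In this appendix, $\tilde O$ also hides $\mathrm{poly}(1/\varepsilon)$.

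### B.1 A curved feasible set

Set
$$\tau=\varepsilon/\kappa,\qquad\bar p=\lceil\varepsilon^{-1}\log(D/\varepsilon)\rceil,\qquad\beta=1-1/\bar p,\qquad\mathcal V=\{w^\beta:w\in\mathcal W\}.$$
The set $\mathcal V$ is compact. It is convex because $a\mapsto a^{1/\beta}$ is convex and $\mathcal W$ is convex and closed under decreasing coordinates. By (3), and (7) with $\sigma=\varepsilon/D$,
$$\mathcal W\subseteq\mathcal V\subseteq e^{2\varepsilon}\mathcal W\subseteq2\mathcal W.\tag{16}$$

**Lemma B.1 (Near-maximizers are close).** *If $c\ge0$ and $v^\circ$ maximizes $\langle c,\cdot\rangle$ on $\mathcal V$, then every $v\in\mathcal V$ satisfies*
$$\Big(\sum_ic_i|v_i-v_i^\circ|\Big)^2\le8\bar p\,\langle c,v^\circ\rangle\,\langle c,v^\circ-v\rangle.$$

*Proof.* Write $v_i=(m_i(1+t_i))^\beta$ and $v_i^\circ=(m_i(1-t_i))^\beta$, where $m\in\mathcal W$. Then $\langle c,m^\beta\rangle\le\langle c,v^\circ\rangle$. The first part of (5) gives
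$$\sum_ic_im_i^\beta t_i^2\le2\bar p\,\langle c,v^\circ-v\rangle.$$
Now apply the second part of (5) and Cauchy–Schwarz. $\square$

### B.2 Fitting a block of vectors

Fix $\theta\in[\varepsilon\tau/2,1]$ and $\bar v\in(1-\theta)\mathcal V$. Here $\bar v$ is the weight already committed, and $\theta$ is the remaining budget. Define
$$B=\tau I+C(\bar v),\qquad H_v=B+\theta C(v),\qquad F(X)=\max_{v\in\mathcal V}\langle X,H_vX\rangle.$$
For $v\in\mathcal V$ we have $\tau I\preceq H_v\preceq3I$.

Write the maximizers for $X+U$ and $X-U$ as $a^\beta$ and $b^\beta$, with $a,b\in\mathcal W$. Applying (6) in each coordinate gives
$$F(X+U)+F(X-U)\le2F(X)+10\bar p\,F(U).\tag{17}$$

Let $F^*(R)=\max_X\{2\langle R,X\rangle-F(X)\}$, the square of the norm dual to $\sqrt F$. For a given $d\times k$ matrix $Z$, put
$$Q(X,v)=2\langle Z,X\rangle-\langle X,H_vX\rangle,\qquad Q(X)=2\langle Z,X\rangle-F(X),\qquad G=F^*(Z).$$

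**Lemma B.2 (Approximate saddle point).** *For $\zeta\in(0,1)$, one can find $\hat v\in\mathcal V$ in $\tilde O(k\sqrt\kappa)\,\mathrm{poly}(1/\zeta)$ passes such that*
$$Q(Y,\hat v)\le G+\zeta\big(G+F(Y)\big)\quad\text{for every }Y.$$

*Proof.* Apply Proposition A.6 with base matrix $B/3$, covering matrices $\theta C_i/3$ and parameter $3/\tau$. Condition (8) holds because $\tau I\preceq H_v\preceq3I$ and $\theta/(3\kappa)\ge\tau^2/6$.

By (16), the norm of this instance satisfies $F/6\le\|\cdot\|_{\mathcal W}^2\le F/3$. For any $R$, (13) therefore supplies $U$ with
$$\langle U,R\rangle\ge\max\{F(U)/24,\ F^*(R)/(2\Gamma)\}.\tag{18}$$

Let $\gamma=1/(240\bar p)$ and $\xi=1/(3n)$, with $n$ chosen below. Start from $X_0=0$. For $j=0,\dots,n-1$:

1. Use Lemma A.2, with exponent $\beta$, to find $v_j\in\mathcal V$ with $\langle X_j,H_{v_j}X_j\rangle\ge(1-\xi)F(X_j)$.
2. Compute $U_j$ satisfying (18) for $R_j=Z-H_{v_j}X_j$.
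3. Set $X_{j+1}=X_j+\gamma U_j$.

The choice of $v_j$ gives
$$F(X_j-\gamma U_j)\ge(1-\xi)F(X_j)-2\gamma\langle H_{v_j}X_j,U_j\rangle.$$
With (17) and (18), this yields
$$\begin{aligned}Q(X_{j+1})&\ge Q(X_j)+2\gamma\langle R_j,U_j\rangle-10\bar p\gamma^2F(U_j)-\xi F(X_j)\\&\ge Q(X_j)+\frac\gamma{2\Gamma}F^*(R_j)-\xi F(X_j).\end{aligned}$$

Since $Q\le2\sqrt{GF}-F$, the bound $Q(X)\ge-3G$ implies $F(X)\le9G$. By induction, $Q(X_j)\ge-3Gj/n$ and $F(X_j)\le9G$. Summing and using $Q(X_n)\le G$ gives
$$\sum_{j<n}F^*(R_j)\le8\Gamma G/\gamma.$$

By concavity of $Q(\cdot,v_j)$,
$$Q(Y,v_j)\le Q(X_j,v_j)+2\langle R_j,Y-X_j\rangle\le G+\frac{3G}n+2\sqrt{F^*(R_j)}\big(\sqrt{F(Y)}+3\sqrt G\big).$$
The left side is affine in $v_j$. Averaging proves the claim for $\hat v=\frac1n\sum_jv_j$, once $n$ is a large enough constant multiple of $\Gamma/(\gamma\zeta^2)$. $\square$

### B.3 From a few samples to a whole covariance

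**Lemma B.3 (Average covering).** *Let $\Sigma\succ0$. Using $\tilde O(1)$ samples from $\mathcal N(0,\Sigma)$ and $\tilde O(\sqrt\kappa)$ passes, one can find $v\in\mathcal V$ with*
$$\mathcal E(v):=\operatorname{tr}\big(\Sigma(\tau I+C(v))^{-1}\big)\le e^{2\varepsilon}\operatorname{tr}\Sigma/\lambda_\star.$$

*Proof.* Let $J=\lceil\log_2(2/(\varepsilon\tau))\rceil$, $\zeta=\varepsilon^2/(48\bar pJ^2)$ and $\bar v_0=0$. At stage $j=0,\dots,J-1$, take $\theta=2^{-j}$ and $\bar v=\bar v_j$. Draw $Z$ with $k=\tilde O(\zeta^{-2})$ fresh $\mathcal N(0,\Sigma/k)$ columns. Compute $\hat v$ by Lemma B.2 and set
$$\bar v_{j+1}=\bar v_j+\tfrac\theta2\hat v\in(1-\tfrac\theta2)\mathcal V.$$
We track the best value still attainable,
$$e_j=\min_{v\in\mathcal V}\mathcal E(\bar v_j+2^{-j}v).$$
By (16), $e_0\le\operatorname{tr}\Sigma/\lambda_\star$.

*The fitted weights are close to the ideal ones.* Let $v^\circ$ attain $e_j$. Put $H=H_{v^\circ}$, $\Xi=H^{-1}\Sigma H^{-1}$ and $c_i^\circ=\operatorname{tr}(C_i\Xi)$. First-order optimality says that $v^\circ$ maximizes $\langle c^\circ,\cdot\rangle$ on $\mathcal V$. Also,
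$$e_j=\operatorname{tr}(B\Xi)+\theta\langle c^\circ,v^\circ\rangle.$$

These objects are fixed before $Z$ is drawn. For $Y=H^{-1}Z$, trace estimation therefore gives $c_i(Y)\in(1\pm\zeta)c_i^\circ$ for all $i$, and $\langle Y,BY\rangle\in(1\pm\zeta)\operatorname{tr}(B\Xi)$. It follows that
$$G\le\max_XQ(X,v^\circ)=Q(Y,v^\circ)=\langle Y,HY\rangle\le F(Y)\le2e_j.$$
Lemma B.2 now yields
$$\theta\langle c(Y),v^\circ-\hat v\rangle=Q(Y,\hat v)-Q(Y,v^\circ)\le4\zeta e_j.$$
Replacing $c(Y)$ by $c^\circ$ costs at most $\zeta\theta\langle c^\circ,v^\circ+\hat v\rangle\le2\zeta e_j$. By Lemma B.1,
$$\theta\sum_ic_i^\circ|\hat v_i-v_i^\circ|\le\sqrt{48\bar p\zeta}\;e_j=\frac\varepsilon Je_j.\tag{19}$$

*Committing half the budget loses little.* Let $u=\bar v_j+\theta v^\circ$ and $u'=\bar v_{j+1}+\frac\theta2v^\circ$. Then $u'\ge u/2$ and $u'-u=\frac\theta2(\hat v-v^\circ)$.

For vectors $x,z$ and $y=H^{-1}z$, Young's inequality gives
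$$2z^\top x=2\tau y^\top x+2\sum_iu_i\,y^\top C_ix\le x^\top(\tau I+C(u'))x+\tau\|y\|^2+\sum_{u_i>0}\frac{u_i^2}{u_i'}\,y^\top C_iy.$$
Take $x=(\tau I+C(u'))^{-1}z$ and average over $z\sim\mathcal N(0,\Sigma)$. Since $u'\ge u/2$, we have $u_i^2/u_i'\le u_i+2|u_i-u_i'|$. With (19),
$$e_{j+1}\le\mathcal E(u')\le e_j+2\sum_ic_i^\circ|u_i-u_i'|\le(1+\varepsilon/J)\,e_j.$$

Finally, $2^{-J}C(v)\preceq\varepsilon\tau I$ for every $v\in\mathcal V$. Hence $\mathcal E(\bar v_J)\le(1+\varepsilon)e_J\le e^{2\varepsilon}e_0$, and we return $\bar v_J$. $\square$

### B.4 From average covering to every direction

**Proof of Theorem 5.5.** Let $m$ be the least odd integer with $m\ge\max\{3,\varepsilon^{-1}\log d\}$, and let $n=\lceil2m\varepsilon^{-1}\log(3/\tau)\rceil$. We construct
$$K_0=\tau I,\qquad K_{t+1}=K_t+\tfrac1n\big(\tau I+C(v_t)\big),\qquad v_t\in\mathcal V,\quad0\le t<n.$$
All these matrices have spectrum in $[\tau,3]$. Define $\mu_t=(\frac1d\operatorname{tr}K_t^{-m})^{-1/m}\in[\tau,3]$.

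*Choice of $v_t$.* Chebyshev approximation gives a polynomial $\omega$ of degree $O(\tau^{-1/2}\log(m/\varepsilon))$ with $|x\omega(x)-1|\le\varepsilon/(2m)$ on $[\tau,3]$. Write $K=K_t$ and $\Sigma=\omega(K)^{m-1}$, so that
$$e^{-\varepsilon}K^{1-m}\preceq\Sigma\preceq e^\varepsilon K^{1-m}.$$
Applying $\omega(K)^{(m-1)/2}$ to a standard Gaussian produces an exact sample from $\mathcal N(0,\Sigma)$ in $\tilde O(\sqrt\kappa)$ passes.

Obtain $v_t$ from Lemma B.3. Put $H=\tau I+C(v_t)$, $W=K^{1/2}H^{-1}K^{1/2}$ and $\lambda=e^{-4\varepsilon}\lambda_\star$. Then
$$\operatorname{tr}(K^{-m}W)=\operatorname{tr}(K^{1-m}H^{-1})\le\frac{\operatorname{tr}K^{1-m}}\lambda\le\frac{\mu_t}\lambda\operatorname{tr}K^{-m}.\tag{20}$$
The last step is the power-mean inequality.

*Progress.* Let $\chi(x)=(nx/(1+nx))^m$. Since $K_{t+1}^{-1}=K^{-1/2}(I+W^{-1}/n)^{-1}K^{-1/2}$, Lieb–Thirring gives
$$\operatorname{tr}K_{t+1}^{-m}\le\operatorname{tr}\big(K^{-m}\chi(W)\big).$$

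The function $\chi$ is increasing and vanishes at zero. It is convex up to $(m-1)/(2n)$ and concave afterwards. Its tangent at any $x_0\ge m/n$ has nonnegative intercept, because $x_0\chi'(x_0)/\chi(x_0)=m/(1+nx_0)\le1$. That tangent therefore lies above $\chi$ on $[0,\infty)$.

Take $x_0=\max\{\mu_t/\lambda,\,m/n\}$. By (20), $\operatorname{tr}K_{t+1}^{-m}\le\chi(x_0)\operatorname{tr}K^{-m}$. Equivalently,
$$\mu_{t+1}\ge\mu_t+\min\{\lambda/n,\ \mu_t/m\}.$$
Whenever the second term is the smaller, $\mu_t$ grows by a factor at least $1+1/m$. This happens at most $2m\log(3/\tau)\le\varepsilon n$ times, so $\mu_n\ge(1-\varepsilon)\lambda$.

*Output.* We have $K_n=2\tau I+C(v)$, where $v=\frac1n\sum_tv_t\in\mathcal V$. Since $\tau\le\varepsilon\lambda_\star$,
$$\lambda_{\min}(C(v))\ge d^{-1/m}\mu_n-2\tau\ge(1-8\varepsilon)\lambda_\star.$$
By (16), $w=e^{-2\varepsilon}v$ lies in $\mathcal W$, and $\lambda_{\min}(C(w))\ge(1-10\varepsilon)\lambda_\star$.

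There are $n=\tilde O(1)$ calls to Lemma B.3. Each costs $\tilde O(\sqrt\kappa)$ passes, including the generation of its samples. All other work consists of operations on vectors of length $N$ or $d$. $\square$

**Proof of Corollary 5.6.** Take $M_i=C_i=A^{1/2}P_iA^{1/2}$. Then $C(w)\preceq I$ on $\mathcal W$, and $\lambda_\star=1/\kappa_\star$. Apply Theorem 5.5 with accuracy $\varepsilon/2$, and implement each pass as in Section 3.2. The output has condition number at most $\kappa_\star/(1-\varepsilon/2)\le(1+\varepsilon)\kappa_\star$. $\square$
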